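\documentclass{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\begin{document}
\title{Only Gaussian mixtures have knockoffs in generic coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be a probability measure on $\mathbb{R}^p$. If $\mu$ is a mixture of isotropic Gaussian laws, then it has knockoffs, built via conditional independence, in every orthonormal coordinate system. Our first result is a converse, which requires nothing of $\mu$ but fourth moments. In almost all coordinate systems, the normalized Wasserstein distance from $\mu$ to the laws having a knockoff of given quality equals its distance to the Gaussian mixtures of the corresponding variance, up to an error which vanishes as $p\rightarrow\infty$. The same is true for multiple knockoffs and for group knockoffs with groups of size $o(p)$. If the original axes are merely tilted at random by an angle $\theta$, the converse survives, with the variance multiplied by $\sin^2\theta$. Thus, the existence of useful knockoffs is unstable under small changes of coordinates unless $\mu$ is close to a nondegenerate Gaussian mixture. Our second result is a sufficient condition. If the log-density of $\mu$ is holomorphic, with bounded Hessian, within a distance of order $\sqrt{p}$ from $\mathbb{R}^p$, then $\mu$ is, apart from a vanishing mass, exactly a Gaussian convolution whose variance does not depend on $p$.
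\end{abstract}

\maketitle

\section{Introduction}\label{intro}

The knockoff procedure of \cite{BC15} and \cite{CFJL18} selects, among the covariates $X=(X_1,\ldots,X_p)$, those which affect a response $Y$, and does so with the false discovery rate under control. Its input is a {\em knockoff} of $X$. This is a vector $\widetilde{X}$, generated without using $Y$, such that the law of $(X,\widetilde{X})$ does not change when any $X_i$ is exchanged with $\widetilde{X}_i$. The choice $\widetilde{X}=X$ is always valid and never detects anything. What is needed is a knockoff which stays away from $X$, by an amount per coordinate which does not vanish as $p$ grows.

Explicit constructions are available for Gaussian laws \cite{CFJL18}, hidden Markov models \cite{SSC19}, graphical models of small treewidth \cite{BCJW21}, and covariates which are conditionally independent given a latent variable \cite{JSPI}, \cite{GGZ}. Much less is known about what cannot be done. We are aware of two general obstructions.

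\begin{itemize}
\item The covariance matrix of $(X,\widetilde{X})$ must be positive semidefinite; see \cite{BC15} and \cite{BCJW21}. This constraint is behind the impossibility results of \cite{LF} for fixed designs.

\item If $X_i$ is almost determined by the other covariates, $\widetilde{X}_i$ must be close to $X_i$. The usual remedy is to exchange whole groups of covariates \cite{DB}.
\end{itemize}

Neither of them says anything about uncorrelated covariates with large conditional variances. One might hope that such covariates always have good knockoffs, and that the only difficulty is to compute them.

\subsection{Knockoffs and changes of coordinates}\label{coord}

Our starting point is the paper by Dreassi, Leisen, Pratelli and Rigo \cite{DLPR}. If $X_1,\ldots,X_p$ are conditionally independent given $Z$, a second draw from the conditional law of $X$ given $Z$ is a knockoff. They call it a {\em conditional independence knockoff} (CIK). To extend the method to an arbitrary law $\mu$, they replace $\mu$ by the convolution $\mu*\cN_p(0,cI)$, which has a CIK and is close to $\mu$ for small $c$. In their bounds, however, $c$ tends to zero with the error and with $1/p$, so that the knockoff approaches the trivial one. Is this a defect of Gaussian smoothing, of conditional independence, or of knockoffs as such?

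For a particular law, Gaussian smoothing may be far from optimal. Independent covariates, for instance, have an independent knockoff. But that construction depends on the exact position of the axes, while Gaussian smoothing does not. More generally, let
\begin{gather}\label{mix}
\xi=L+\sigma G,\qquad G\sim\cN_p(0,I)\text{ independent of }(L,\sigma),
\end{gather}
where $L$ is a random vector and $\sigma\ge 0$ a random scalar. We call the law of $\xi$ a {\em Gaussian mixture}. For every rotation $U$, the coordinates of $U\xi$ are conditionally independent given $(L,\sigma)$. We shall see that, in high dimension, there is essentially no other reason for knockoffs to exist in generic coordinates.

\subsection{Content of this paper}\label{content}

Let $\xi\sim\mu$ and $X=U\xi$, where the rotation $U$ is drawn at random once and for all. The statistician knows both $\mu$ and $U$, and may use them in any way.

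Our first result (Theorem \ref{main}) compares two problems: to approximate the law of $X$ by a law having a knockoff at a prescribed distance, and to approximate $\mu$ by a Gaussian mixture with prescribed $E(\sigma^2)$. If $U$ is uniformly distributed, the two optimal errors are asymptotically equal, uniformly over all $\mu$ with bounded fourth moments. No independence, convexity or smoothness is assumed. Three consequences deserve mention.

\begin{itemize}
\item In generic coordinates, no construction does asymptotically better than fitting a Gaussian mixture and using the knockoff $U(L-\sigma G)$.

\item Grouping does not help, unless some group contains a fixed proportion of all the covariates.

\item A small perturbation is enough. If useful knockoffs survive a random tilt of the axes by a fixed angle, however small, then $\mu$ is close to a nondegenerate Gaussian mixture.
\end{itemize}

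As an example, take independent logistic covariates and tilt the axes by one degree. The new covariates are uncorrelated, and more than $91\%$ of the variance of each is left unexplained by the others. Yet the mean correlation between $X_i$ and $\widetilde{X}_i$ tends to 1 for every knockoff; see Sections \ref{none} and \ref{power}.

Our second result (Theorem \ref{analytic}) provides a large class of laws which are Gaussian mixtures although they are not defined as such. For this class, the total variation approximation of \cite{DLPR} holds with a variance which does not depend on $p$, provided the mixing measure is obtained by deconvolution rather than taken equal to $\mu$.

Theorem \ref{main} may be viewed as a conditional, high-dimensional form of Maxwell's characterization of the normal law by independence in several coordinate systems; see \cite{COU} for recent unconditional results. The easy direction, recalled after \eqref{mix}, is exploited in \cite{HK}. Gaussian mixtures also describe typical {\em low-dimensional} projections \cite{DF}, \cite{AL}. That phenomenon holds for essentially every law, whereas our conclusion concerns the full $p$-dimensional law and is a real restriction on it. The proof bounds the information which a knockoff carries about $U$ and then applies a transportation inequality. A similar use of mutual information, to decouple an adaptive choice from the data, is made in \cite{XR}. Theorem \ref{analytic} extends the Gaussian decomposition of quadratic forms used in \cite{BB}. Its proof rests on the tree formula of \cite{BK} and \cite{AR}. The idea that tree expansions give bounds uniform in the dimension is borrowed from \cite{RIV}.

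\section{Theoretical results}\label{theory}

We begin with some notation. Throughout, $p\ge 4$, and $c,\,C$ are positive absolute constants which may change from line to line. We write $\cL(V)$ for the law of $V$, $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_F$ for the Frobenius norm. For square integrable $p$-variate vectors and their laws, let
$$\norm{V}_*=\bigl(E\norm{V}^2/p\bigr)^{1/2}\quad\text{and}\quad d(\mu,\nu)=\inf\bigl\{\norm{V-W}_*:V\sim\mu,\,W\sim\nu\bigr\}.$$
Thus, $d$ is the quadratic Wasserstein distance divided by $\sqrt{p}$. The distance from a law to a class of laws is defined as the infimum over the class.

Fix a partition of $\{1,\ldots,p\}$ into groups of size at most $b$, and denote by $x_{(j)}$ the part of $x\in\mathbb{R}^p$ in the $j$-th group. Ordinary knockoffs correspond to $b=1$. For $2\le k<\infty$, a {\em $k$-system} is a family $(T^1,\ldots,T^k)$ of square integrable $p$-variate vectors whose joint law is invariant under permutations of $T^1_{(j)},\ldots,T^k_{(j)}$, for each $j$ separately. A 2-system is a vector together with a (group) knockoff, and $k>2$ gives the multiple knockoffs of \cite{GZ}. Let $\overline{T}=(1/k)\sum_lT^l$. For $s\ge 0$, we consider the following classes of laws with finite second moments:

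\begin{itemize}
\item $\cP_k(s)$ consists of the laws of $T^1$, for the $k$-systems with $\norm{T^1-\overline{T}}_*^2\ge s$;

\item $\cP_\infty(s)$ consists of the laws of those $T$ whose groups are conditionally independent given some $Z$, with $\norm{T-E(T\mid Z)}_*^2\ge s$;

\item $\cG(s)$ consists of the Gaussian mixtures \eqref{mix} with $E(\sigma^2)\ge s$.
\end{itemize}

Suppose the $X_i$ have unit variance. Then, $\cL(X)\in\cP_2(s)$ means that some knockoff has mean correlation $(1/p)\sum_i\text{corr}(X_i,\widetilde{X}_i)\le 1-2s$. Similarly, $\cL(X)\in\cP_\infty(s)$ means that some CIK has mean correlation at most $1-s$.

The class $\cG(s)$ is invariant under rotations. Multiplying $\sigma$ by a constant (or replacing it by a constant, if $\sigma=0$) shows that
\begin{gather}\label{inflate}
d\bigl(\nu,\cG(s')\bigr)\le d\bigl(\nu,\cG(s)\bigr)+\sqrt{s'}-\sqrt{s}\qquad\text{for }s\le s'.
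\end{gather}

\begin{lem}\label{incl}
For $2\le k<\infty$, one has $\cG(s)\subset\cP_k(s)\subset\cP_\infty(s)\subset\cP_k\bigl((1-1/k)\,s\bigr)$.
\end{lem}

\begin{proof}
For the first inclusion, take $T^l=L+\sigma\sqrt{k/(k-1)}\,(G^l-\overline{G})$, where $G^1,\ldots,G^k$ are i.i.d. standard Gaussian vectors independent of $(L,\sigma)$. For the third, take $k$ conditionally independent copies of $T$ given $Z$. For the second, let $Z=(T^1,\ldots,T^k)$ be a $k$-system, let $N=(N_j)$ be i.i.d. uniform on $\{1,\ldots,k\}$ and independent of $Z$, and define $S$ by
\begin{gather}\label{pick}
S_{(j)}=T^{N_j}_{(j)}.
\end{gather}
By invariance, $(S,\overline{T})\sim(T^1,\overline{T})$. Given $Z$, the groups of $S$ are independent and $S$ has mean $\overline{T}$.
\end{proof}

For $k=2$, the randomization \eqref{pick} is the averaging over swaps of \cite[Th. 1]{JSPI}. The lemma already shows that, in any coordinates, restricting to CIKs costs at most a factor 2 in $E\norm{X-\widetilde{X}}^2$.

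\subsection{In generic coordinates, $\cP_k(s)$ is no closer than $\cG(s)$}\label{generic}

Let $O$ be Haar distributed on $SO(p)$. We consider two kinds of random rotation $U$, each with a number $\alpha$ attached.

\begin{itemize}
\item The {\em uniform rotation} is $U=O$. In this case, $\alpha=1$.

\item For $p$ even and $\theta\in(0,\pi/2]$, the {\em $\theta$-tilt} is
$$U=\cos\theta\,I+\sin\theta\,A\quad\text{with}\quad A=O^TA_0\,O,$$
where $A_0$ is a fixed matrix which is both orthogonal and antisymmetric. In this case, $\alpha=\sin^2\theta$.
\end{itemize}

A $\theta$-tilt turns every vector by exactly the angle $\theta$. For fixed $v$, the vector $Av$ is uniform on the sphere of radius $\norm{v}$ in $v^\perp$, since the law of $A$ is invariant under conjugation by the rotations fixing $v$.

If $\xi\sim\mu$, we write $\mu_U$ for the law of $U\xi$ {\em with $U$ held fixed}.

\begin{thm}\label{main}
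Let $\xi\sim\mu$ with $\sum_{i=1}^pE(\xi_i^4)\le p$, and let $U$ be a uniform rotation or a $\theta$-tilt. With probability at least $1-e^{-\sqrt{p}}$,
\begin{gather}\label{sandwich}
d\bigl(\mu,\cG(\alpha s)\bigr)-C\,(b/p)^{1/8}\,\le\, d\bigl(\mu_U,\cP_k(s)\bigr)\,\le\, d\bigl(\mu,\cG(s)\bigr)
\end{gather}
for all $s\in[0,1]$ and all $2\le k\le\infty$. The second inequality holds for every $U$.
\end{thm}

The moment condition fixes the unit of measurement, and under it $\mu_U\in\cP_k(s)$ is impossible for $s>1$. If $\alpha=1$, the two sides of \eqref{sandwich} differ only by the error term. Hence, the whole trade-off between accuracy and distance from the knockoff is identified, and it depends neither on $k$ nor on the groups. For a sequence of laws, with $b=o(p)$ and $\theta$ fixed, the following conditions are therefore equivalent:

\begin{itemize}
\item[(a)] for some $s>0$, $d(\mu_U,\cP_2(s))\rightarrow 0$ in probability when $U$ is a $\theta$-tilt;

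\item[(b)] for some $s>0$, $d(\mu_U,\cP_\infty(s))\rightarrow 0$ uniformly over all rotations $U$;

\item[(c)] for some $s>0$, $d(\mu,\cG(s))\rightarrow 0$.
\end{itemize}

The order of the factor $\sin^2\theta$ is optimal; see Example \ref{sharp}. We do not claim that the exponent $1/8$ is. For exact knockoffs, in fact, the error is much smaller.

\begin{thm}\label{exact}
Let $b=1$, $s\in[0,1]$ and $\norm{\xi}\le\sqrt{p}$ a.s. If $\mu_U\in\cP_2(s)$ for a set of rotations $U$ of Haar measure at least $1/2$, then
$$d\bigl(\mu,\cG(s)\bigr)\le C\,\frac{\log p}{\sqrt{p}}.$$
\end{thm}

\begin{ex}\textbf{(Theorem \ref{exact} is sharp up to the logarithm).}
Let $\mu$ be uniform on the sphere of radius $\sqrt{p}$. Then, $\mu_U=\mu$ and $-X$ is a knockoff of $X$, so that $\mu_U\in\cP_2(1)$ for all $U$. On the other hand, the variance of a noncentral chi variable is bounded below by an absolute constant. Hence, $E\bigl\{(\norm{L+\sigma G}-\sqrt{p})^2\bigr\}\ge c\,E(\sigma^2)$, and this gives $d(\mu,\cG(1))\ge c/\sqrt{p}$.
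\end{ex}

The proofs use two properties of the Haar measure $m$ on $SO(p)$. Both follow from its logarithmic Sobolev inequality, whose constant is of order $1/p$; see \cite[Ch. 5]{MEC} and, for the second, \cite{OV}.

\begin{itemize}
\item[(H1)] If $f$ is 1-Lipschitz for $\norm{\cdot}_F$, then $P\bigl(\abs{f(O)-Ef(O)}>u\bigr)\le 2e^{-cpu^2}$ for $u>0$.

\item[(H2)] For any law $\nu$ on $SO(p)$, there are $O_1\sim\nu$ and $O_2\sim m$ such that $E\norm{O_1-O_2}_F^2\le(C/p)\,\text{KL}(\nu\mid m)$, where KL is the relative entropy.
\end{itemize}

Both theorems are consequences of the next lemma.

\begin{lem}\label{key}
Let $\norm{\xi}_*\le 1$, $s\in[0,1]$, $2\le k<\infty$ and $p^{-1/2}\le a\le 1$. Let $U$ be a uniform rotation or a $\theta$-tilt, independent of $\xi$. Define
$$\delta^2=E\bigl\{d(\mu_U,\cP_k(s))^2\bigr\},\quad r^2=\frac{1}{p}\sum_jE\bigl\{(\norm{(U\xi)_{(j)}}-a\sqrt{p})_+^2\bigr\},\quad \epsilon=a\sqrt{k\log(2/a)}.$$
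Then,
$$d\bigl(\mu,\cG(\alpha s)\bigr)\le\delta+4r+C\bigl(\epsilon+\sqrt{\delta\epsilon}\bigr).$$
\end{lem}

\begin{proof}
By Lemma \ref{incl} and \eqref{inflate}, $\delta\le d(\mu,\cG(s))\le\sqrt{s}\le 1$.

{\em Step 1. A joint law.} Write $U=U(O)$ and note that
\begin{gather}\label{lip}
\norm{U(O)-U(O')}_F\le 2\,\norm{O-O'}_F.
\end{gather}
Fix $\eta\in(0,1)$ and divide $SO(p)$ into finitely many small Borel cells. For one point of each cell, choose a nearly optimal $k$-system $Z$, define $S$ by \eqref{pick}, and couple $S$ with $\xi$ in a nearly optimal way. Use this choice on the whole cell. If the cells are small enough, we obtain a joint law for $(O,Z,N,\xi)$ with the following properties. The vector $\xi\sim\mu$ is independent of $O$, the indices $N$ are independent of $(O,Z)$, and $Z$ is a $k$-system given $O$. Moreover, letting $V=S-\overline{T}$,
$$\norm{V}_*^2\ge s\quad\text{and}\quad\norm{U\xi-S}_*\le\delta+\eta.$$
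Since $\norm{\overline{T}}_*^2+\norm{V}_*^2=\norm{S}_*^2\le 9$, both $\norm{\overline{T}}_*$ and $\norm{T^l-\overline{T}}_*=\norm{V}_*$ are at most 3.

Let $\widehat{X}$ be obtained by projecting each group of $U\xi$ on the centered ball of radius $a\sqrt{p}$. Then,
$$\norm{U\xi-\widehat{X}}_*=r\quad\text{and}\quad\delta_1:=\norm{\widehat{X}-S}_*\le\delta+r+\eta.$$

{\em Step 2. The groups with large variance.} Fix $\lambda\ge 2a$. Call the $j$-th group {\em heavy} if
$$w_j:=E\bigl(\norm{V_{(j)}}^2\mid O,Z\bigr)>\lambda^2p,$$
and {\em light} otherwise. Write $V=V^h+V^\ell$ accordingly, and let $s_h=\norm{V^h}_*^2$ and $s_\ell=\norm{V^\ell}_*^2$. Thus, $s_h+s_\ell\ge s$. For a heavy group,
$$w_j\le E\bigl(\norm{S_{(j)}}^2\mid O,Z\bigr)\le 2\,E\bigl(\norm{S_{(j)}-\widehat{X}_{(j)}}^2\mid O,Z\bigr)+2a^2p$$
and $2a^2p\le w_j/2$. Hence, $s_h\le 4\delta_1^2$ and
$$\abs{E\langle\widehat{X},V^h\rangle}\le E\sum_{j\text{ heavy}}a\sqrt{p\,w_j}\le\frac{a}{\lambda}\,p\,s_h\le\frac{4a}{\lambda}\,p\,\delta_1^2.$$
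Let $S^\circ=\overline{T}+V^\ell$. The vector $V^h$ is centered given $(O,Z)$ and is orthogonal to $V^\ell$, so that $E\langle S^\circ,V^h\rangle=0$. Expanding $\delta_1^2=\norm{\widehat{X}-S^\circ-V^h}_*^2$ yields
$$\norm{\widehat{X}-S^\circ}_*^2+s_h\le\delta_1^2\,(1+8a/\lambda).$$
The left side equals $\norm{U^T\widehat{X}-U^TS^\circ-\sqrt{s_h}\,G^\circ}_*^2$, where $G^\circ$ is a standard Gaussian vector independent of everything else. Therefore,
\begin{gather}\label{heavy}
d\bigl(\mu,\,\cL(U^TS^\circ)*\cN_p(0,s_hI)\bigr)\le r+\delta_1\,(1+4a/\lambda).
\end{gather}

{\em Step 3. Decoupling the rotation.} Consider the vector $M=U^T\overline{T}$, and the $k$ vectors obtained from $T^l-\overline{T}$ by setting the heavy groups to zero. Round all their coordinates toward zero to multiples of $a$, and call $Q$ the resulting array. Let $M^q$ be the rounded version of $M$, and let $V^q$ be selected from the other $k$ rounded vectors by means of $N$, as in \eqref{pick}. Then, $Q$ is a function of $(O,Z)$, the pair $(M^q,V^q)$ is a function of $(Q,N)$, and
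$$\norm{M-M^q}_*\le a,\qquad\norm{V^\ell-V^q}_*\le a.$$
An integer valued variable with second moment $v$ has entropy at most $\frac12\log\{2\pi e(v+1/12)\}$; see \cite[Ch. 8]{CT}. The $(k+1)p$ entries of $Q/a$ have average second moment at most $9/a^2$. By subadditivity and Jensen's inequality, the entropy of $Q$ is at most $Ckp\log(2/a)$.

The law of $O$ given $Q=q$ has a density with respect to $m$ which is bounded by $1/P(Q=q)$. Its relative entropy is thus at most $-\log P(Q=q)$. Apply (H2) for each $q$. This gives a matrix $O'$, generated from $(O,Q)$ and independent randomness, which is Haar distributed, is independent of $Q$, and satisfies
$$E\norm{O-O'}_F^2\le Ck\log(2/a).$$
Let $U'=U(O')$. Since $N$ is independent of $(O,Z,O')$, two facts follow. First, $U'$ is independent of $(Q,N)$, and hence of $(M^q,V^q)$. Second, given $(O,Z,O')$, the vector $V^\ell$ is centered and its covariance matrix is block diagonal, with operator norm at most $\lambda^2p$. By the second fact and \eqref{lip},
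$$\norm{(U-U')^TV^\ell}_*^2\le\lambda^2\,E\norm{U-U'}_F^2\le C\lambda^2k\log(2/a)=C(\lambda\epsilon/a)^2.$$
Since $U^TS^\circ=M+U^TV^\ell$, we conclude that
\begin{gather}\label{dec}
\norm{U^TS^\circ-(M^q+U'^{\,T}V^q)}_*\le 2a+C\lambda\epsilon/a.
\end{gather}

{\em Step 4. From spheres to Gaussians.} Fix $v\ne 0$. For a uniform rotation, $U'^{\,T}v\sim\norm{v}\,G/\norm{G}$. For a $\theta$-tilt,
$$U'^{\,T}v\sim\cos\theta\,v+\sin\theta\,\norm{v}\,G^\perp/\norm{G^\perp},$$
where $G^\perp$ is the projection of $G$ on $v^\perp$. Using $(1-x)^2\le(1-x^2)^2$ for $x\ge 0$, one sees that both $G/\norm{G}$ and $G^\perp/\norm{G^\perp}$ are at mean square distance at most $3/p$ from $G/\sqrt{p}$. Now condition on $(M^q,V^q)$. It follows that $\cL(M^q+U'^{\,T}V^q)$ is within $C/\sqrt{p}\le Ca$ of a Gaussian mixture with $\sigma=\sqrt{\alpha/p}\,\norm{V^q}$. For this mixture, $E(\sigma^2)^{1/2}\ge\sqrt{\alpha s_\ell}-a$. By \eqref{inflate} and \eqref{dec}, and since $a\le\lambda\epsilon/a$,
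$$d\bigl(\cL(U^TS^\circ),\,\cG(\alpha s_\ell)\bigr)\le C\lambda\epsilon/a.$$
Convolution with $\cN_p(0,s_hI)$ does not increase $d$, and it maps $\cG(\alpha s_\ell)$ into $\cG(\alpha s_\ell+s_h)\subset\cG(\alpha s)$. Using \eqref{heavy} and letting $\eta\rightarrow 0$, we get
$$d\bigl(\mu,\cG(\alpha s)\bigr)\le\delta+4r+4\delta a/\lambda+C\lambda\epsilon/a.$$
It remains to take $\lambda=a\,(2+\sqrt{\delta/\epsilon})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The second inequality in \eqref{sandwich} follows from Lemma \ref{incl} and the rotational invariance of $\cG(s)$. By Lemma \ref{incl} again, the first has only to be proved for $k=\infty$. Let $\beta=b/p$ and $D_s=d(\mu_U,\cP_\infty(s))$.

The moment condition implies $E\norm{\xi}^4\le p^2$. For fixed $v$, each coordinate of $Ov$ and of $Av$ has fourth moment at most $C\norm{v}^4/p^2$. Hence, for $U$ independent of $\xi$,
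$$\sum_jE\norm{(U\xi)_{(j)}}^4\le b\sum_iE\{(U\xi)_i^4\}\le Cbp.$$
Since $(x-y)_+\le x^2/y$ for $x\ge 0$ and $y>0$, the quantity $r$ of Lemma \ref{key} is at most $C\sqrt{\beta}/a$. Take $a=\beta^{3/8}$ and $k=1+\lceil\beta^{-1/8}\rceil$. Then,
$$r\le C\beta^{1/8}\quad\text{and}\quad\epsilon\le C\beta^{5/16}\sqrt{\log(2/\beta)}\le C\beta^{1/4}.$$
Apply Lemma \ref{key} with $(1-1/k)s$ in place of $s$. The last inclusion of Lemma \ref{incl} gives $\delta^2\le E(D_s^2)\le 1$. By \eqref{inflate}, passing from $\alpha(1-1/k)s$ to $\alpha s$ costs at most $1/k$. Thus,
$$d\bigl(\mu,\cG(\alpha s)\bigr)\le E(D_s^2)^{1/2}+C\beta^{1/8}.$$
By \eqref{lip}, $D_s$ is a 2-Lipschitz function of $O$. Hence, (H1) yields $E(D_s^2)^{1/2}\le E(D_s)+C/\sqrt{p}$. Since $\beta\ge 1/p$, it also yields, for $C$ large enough,
$$P\bigl(D_s<E(D_s)-C\beta^{1/8}\bigr)\le e^{-\sqrt{p}}/(p+1).$$
A union bound proves the claim for $\sqrt{s}\in\{0,1/p,\ldots,1\}$. The other values of $s$ follow from \eqref{inflate}, because $D_s$ is nondecreasing in $s$.
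\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Let $\Delta=d(\mu,\cG(s))$. As $\Delta\le 1$, we may assume $p\ge 9$. Apply Lemma \ref{key} to a uniform rotation, with $k=2$ and $a=2\sqrt{(\log p)/p}$. Since $P(\abs{(U\xi)_i}>u)\le 2e^{-u^2/2}$, one has $r\le C/p$. Moreover, $\epsilon\le C(\log p)/\sqrt{p}$. The distance $d(\mu_U,\cP_2(s))$ never exceeds $\Delta$ and vanishes with probability at least $1/2$, so that $\delta\le\Delta/\sqrt{2}$. Therefore,
$$\Delta\le\Delta/\sqrt{2}+4r+C\bigl(\epsilon+\sqrt{\Delta\epsilon}\bigr),$$
which implies $\Delta\le C(r+\epsilon)$.
\end{proof}

\subsection{A sufficient condition for belonging to $\cG(s)$}\label{suff}

Theorem \ref{main} rules out approximate knockoffs as well as exact ones. In the opposite direction, a law which is close to $\cG(s)$ is only guaranteed approximate knockoffs. To get exact ones from Lemma \ref{incl}, we need $\mu\in\cG(s)$. The next condition can be checked on the density.

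\begin{thm}\label{analytic}
Suppose $\mu$ has density $e^H$, where $H$ extends holomorphically to the tube $\{z\in\mathbb{C}^p:\norm{\operatorname{Im}z}<R\sqrt{p}\}$ and its Hessian has operator norm at most $K$ there. Let
$$t=c\,\min(R^2,1/K)\quad\text{and}\quad\epsilon_p=\min\bigl(1,\,Ce^{-c\sqrt{p}}\bigr).$$
Then, there are probability measures $\rho$ and $\rho'$ such that
$$\mu=(1-\epsilon_p)\,\rho*\cN_p(0,tI)+\epsilon_p\,\rho'.$$
In particular, if $\mu$ has finite second moments, $\mu\in\cG\bigl((1-\epsilon_p)t\bigr)$.
\end{thm}

The proof is in the Supplement. Such a law has exact CIKs in every coordinate system and, for large $p$, their distance from $X$ per coordinate is bounded below in terms of $R$ and $K$ alone. We make no claim about the cost of sampling them.

\begin{ex}\textbf{(Dense interactions of any order).}
Let $\phi$ be holomorphic on the unit ball of $\mathbb{C}^p$, real at real points, and bounded by $K_0$. Define
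$$H(x)=\text{const}-\frac{\norm{x}^2}{2}+p\,\phi\Bigl(\frac{x}{\sqrt{p+\norm{x}^2}}\Bigr).$$
If $\norm{\operatorname{Im}z}<\sqrt{p}/2$, then $\operatorname{Re}(p+\sum_iz_i^2)>\norm{z}^2$. Hence, the last term extends to that tube, where it is bounded by $pK_0$. By Cauchy's estimates, Theorem \ref{analytic} applies with $R=1/4$ and $K=1+CK_0$. The constant $K_0$ need not be small, so that $\mu$ may be multimodal.
\end{ex}

\section{Covariates without useful knockoffs}\label{none}

To apply Theorem \ref{main}, a lower bound for $d(\mu,\cG(s))$ is needed. Often, the histogram of the coordinates of $\xi$ is enough. For a law $\nu$ on $\mathbb{R}$, define
$$g(\nu)=\sup\bigl\{t\ge 0:\nu=\rho*\cN_1(0,t)\text{ for some law }\rho\bigr\}.$$
If $g(\nu)>0$, the characteristic function of $\nu$ has Gaussian decay. Thus, $g(\nu)=0$ for the logistic, Laplace, gamma, uniform and Student laws.

\begin{cor}\label{hist}
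Let $p\rightarrow\infty$, with $b=o(p)$ and $\alpha$ fixed. Suppose $(1/p)\sum_iE(\xi_i^4)$ is bounded and the empirical distribution of $\xi_1,\ldots,\xi_p$ converges weakly, in probability, to a nonrandom $\nu$. For each $s>g(\nu)/\alpha$, there is $\delta>0$ such that
$$P\bigl\{d(\mu_U,\cP_\infty(s))>\delta\bigr\}\rightarrow 1.$$
In particular, if $g(\nu)=0$, the supremum of $\norm{X-\widetilde{X}}_*$ over all group knockoffs of $X\sim\mu_U$ tends to zero in probability.
\end{cor}

\begin{proof}
By scaling, assume $\sum_iE(\xi_i^4)\le p$. If $s>1$, the distance is at least $\sqrt{s}-1$. Otherwise, by Theorem \ref{main}, it is enough to prove $\liminf d(\mu,\cG(t))>0$ for $t>g(\nu)$.

Suppose instead that, along a subsequence, $\norm{\xi-L-\sigma G}_*\rightarrow 0$ with $E(\sigma^2)\ge t$. Fix $t'\in(g(\nu),t)$ and let $F=\{\sigma^2>t'\}$. Then,
$$t-t'\le E(\sigma^21_F)\le E\bigl(\norm{L+\sigma G}^21_F\bigr)/p\le 2\sqrt{P(F)}+o(1),$$
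so that $P(F)$ stays away from zero. Let $\nu_L$ be the empirical distribution of the coordinates of $L$. For bounded Lipschitz $f$, the average $(1/p)\sum_if(L_i+\sigma G_i)$ tends to $\int f\,d\nu$ in probability. Given $(L,\sigma)$, it has variance $O(1/p)$ and its mean is the integral of $f$ under $\nu_L*\cN_1(0,\sigma^2)$. Hence, $\nu_L*\cN_1(0,\sigma^2)\rightarrow\nu$ weakly in probability. Selecting suitable outcomes in $F$, we find laws $\rho_p$ such that $\rho_p*\cN_1(0,t')\rightarrow\nu$. The $\rho_p$ are tight, and any limit point $\rho$ satisfies $\nu=\rho*\cN_1(0,t')$. This contradicts $t'>g(\nu)$.

The last assertion follows from $\cP_2(s)\subset\cP_\infty(s)$.
\end{proof}

The coordinates of $\xi$ may be dependent. For instance, they may come from any stationary ergodic sequence with finite fourth moments.

\begin{ex}\label{logistic}\textbf{(A small tilt destroys perfect knockoffs).}
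Let the $\xi_i$ be i.i.d. logistic with mean 0 and variance 1. An independent copy of $\xi$ is a knockoff of $\xi$. Now let $X=U\xi$, where $U$ is a $\theta$-tilt and $\theta>0$ is arbitrarily small. Then, $X$ has identity covariance matrix and $\text{corr}(X_i,\xi_i)=\cos\theta$. Its density is smooth and log-concave, with Fisher information matrix $(\pi^2/9)I$. By the Cram\'er--Rao and Jensen inequalities,
$$E\bigl\{\text{var}(X_i\mid X_j,\,j\ne i)\bigr\}\ge 9/\pi^2>0.91.$$
Thus, neither obstruction of Section \ref{intro} is present. Nevertheless, by Corollary \ref{hist},
$$\inf_{\widetilde{X}}\,\frac{1}{p}\sum_{i=1}^p\text{corr}(X_i,\widetilde{X}_i)\rightarrow 1\quad\text{in probability},$$
even if groups of size $o(p)$ are allowed. Note also that the log-density is holomorphic, with bounded Hessian, in a tube of constant radius. Hence, the radius $R\sqrt{p}$ in Theorem \ref{analytic} cannot be replaced by a constant.
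\end{ex}

\begin{ex}\label{sharp}\textbf{(The factor $\sin^2\theta$ is needed).}
Let $\xi=B+\sin\theta\,G$, where the $B_i$ are i.i.d. uniform on $\{-1,1\}$ and independent of $G$. The characteristic function of $\xi_1$ shows that $g(\cL(\xi_1))=\sin^2\theta$. By the proof of Corollary \ref{hist}, $\mu$ stays away from $\cG(t)$ for each $t>\sin^2\theta$. On the other hand, for any $\theta$-tilt,
$$U\xi=\cos\theta\,B+\sin\theta\,AZ\quad\text{where}\quad Z=B+A^TUG.$$
Since $A^TUG$ is standard Gaussian, the coordinates of $B$, and thus those of $U\xi$, are conditionally independent given $Z$. Hence, $\mu_U\in\cP_\infty(s)$ with $s=\cos^2\theta\,E\{\text{var}(B_1\mid B_1+G_1)\}$. This $s$ does not vanish as $\theta\rightarrow 0$. So, in \eqref{sandwich}, $\alpha$ cannot be replaced by a quantity of larger order than $\theta^2$.
\end{ex}

\section{Consequences for the power}\label{power}

A knockoff which is close to $X$ cannot be rescued by a clever statistic. Let $b=1$, and let $\mathbf{X}$ and $\widetilde{\mathbf{X}}$ be $n\times p$ matrices whose rows form i.i.d. copies of a knockoff pair $(X,\widetilde{X})$. Suppose
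$$\mathbf{Y}=\mathbf{X}\beta+\mathbf{e},\qquad\max_i\abs{\beta_i}\le u/\sqrt{n},$$
where $\mathbf{e}\sim\cN_n(0,I)$ is independent of $(\mathbf{X},\widetilde{\mathbf{X}})$. Let $W=(W_1,\ldots,W_p)$ be any function of $(\mathbf{X},\widetilde{\mathbf{X}},\mathbf{Y})$ such that exchanging the $i$-th columns of $\mathbf{X}$ and $\widetilde{\mathbf{X}}$ changes the sign of $W_i$ and nothing else. At level $q\in(0,1)$, the knockoff procedure selects either nothing or a set $\widehat{\mathcal{S}}=\{i:W_i\ge\tau\}$, where $\tau>0$ satisfies $\#\{i:W_i\le-\tau\}\le q\,\abs{\widehat{\mathcal{S}}}$.

\begin{lem}\label{pow}
There is $C_q$, depending only on $q$, such that
$$E\abs{\widehat{\mathcal{S}}}\le C_q\,\bigl(1+u^2p\,\norm{X-\widetilde{X}}_*^2\bigr).$$
\end{lem}

\begin{proof}
Let $P$ be the law of the data, and $P_0$ the law obtained when $\mathbf{Y}$ is replaced by $(\mathbf{X}+\widetilde{\mathbf{X}})\beta/2+\mathbf{e}$. By swap invariance, the differences $X_i-\widetilde{X}_i$ are orthogonal. Hence,
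$$\text{KL}(P\mid P_0)=\frac{n}{8}\sum_i\beta_i^2\,E\{(X_i-\widetilde{X}_i)^2\}\le\frac{u^2p}{8}\,\norm{X-\widetilde{X}}_*^2.$$
Under $P_0$, the law of the data is invariant under all swaps. So, given $\abs{W_1},\ldots,\abs{W_p}$, the signs of the nonzero $W_i$ are i.i.d. and symmetric. Arrange them by decreasing $\abs{W_i}$, breaking ties by index. If $\widehat{\mathcal{S}}\ne\emptyset$, there is $l\ge\abs{\widehat{\mathcal{S}}}$ such that the first $l$ signs add up to at least $l(1-q)/(1+q)$. For fixed $l$, Hoeffding's inequality bounds the probability of the latter event by $e^{-2\kappa l}$, where $\kappa=(1-q)^2/\{4(1+q)^2\}$. Thus, $E_0(e^{\kappa\abs{\widehat{\mathcal{S}}}})\le\sum_{l\ge 0}e^{-\kappa l}$. The result follows from the entropy inequality
$$\kappa\,E\abs{\widehat{\mathcal{S}}}\le\text{KL}(P\mid P_0)+\log E_0\bigl(e^{\kappa\abs{\widehat{\mathcal{S}}}}\bigr).$$
\end{proof}

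Consider Example \ref{logistic}, or any case of Corollary \ref{hist} with $g(\nu)=0$. Suppose a fixed proportion of the $\beta_i$ equals $u/\sqrt{n}$ and the others are zero. However large the fixed amplitude $u$ is, and whatever the sample size, the expected proportion of signals detected tends to zero. This holds, in probability over $U$, uniformly over all knockoffs and all statistics $W$.

\bigskip

\textbf{Supplement}

It remains to prove Theorem \ref{analytic}. We use the following form of the Brydges--Kennedy formula. For polynomials $f_1,\ldots,f_m$ on $\mathbb{R}^p$, with $m\ge 2$, the joint cumulant of $f_1(G),\ldots,f_m(G)$ equals
\begin{gather}\label{tree}
\sum_{\mathcal{T}}\int_{[0,1]^{\mathcal{T}}}E\Bigl\{\Bigl(\prod_{\{j,l\}\in\mathcal{T}}\nabla_j\cdot\nabla_l\Bigr)\prod_{j=1}^mf_j(G^j)\Bigr\}\,dw.
\end{gather}
The sum is over the trees on $\{1,\ldots,m\}$, and $\nabla_j$ acts on the $j$-th factor. The $G^j$ are jointly Gaussian, each of them is standard, and the cross-covariance of $G^j$ and $G^l$ is $I$ times the minimum of $w$ along the path from $j$ to $l$. This is the connected part of the forest formula \cite[Th. III.1]{AR}, applied to the cross-covariances; see also \cite{BK}.

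\begin{proof}[Proof of Theorem \ref{analytic}]
We may assume that $p$ is large.

{\em Step 1. Reductions.} After replacing $K$ by $\max(K,400/R^2)$ and rescaling, we can suppose $K=1$ and $R\ge 20$. We then have to find an absolute constant $t$.

The law $\mu$ is a mixture, over $y\in\mathbb{R}^p$, of the laws with density proportional to $\exp\{H(x)-\norm{x-y}^2\}$. The construction below depends measurably on $y$, so it suffices to treat one of them. Move its mode to the origin, drop the normalizing constant, and call $H$ the new exponent. Then, $H(0)=0$, $\nabla H(0)=0$, and
$$-\tfrac32\norm{x}^2\le H(x)\le-\tfrac12\norm{x}^2\ \text{ on }\mathbb{R}^p,\qquad\abs{H(z)}\le 600\,p\ \text{ for }\norm{z}<20\sqrt{p}.$$
In particular, the set $\{\norm{x}>3\sqrt{p}\}$ carries a proportion of the mass of $e^H$ not exceeding $3^{p/2}e^{-2p}\le e^{-p}$.

Let $n=\lfloor\sqrt{p}\rfloor$, $B=300\,p$, and let $\Pi$ be the Taylor polynomial of $H$ of degree $n$. The homogeneous part of $H$ of degree $j$ is bounded by $2B\,\{\norm{z}/(20\sqrt{p})\}^j$. Hence, $\abs{H(z)-\Pi(z)}\le 2B\,2^{-n}$ for $\norm{z}\le 10\sqrt{p}$, and
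\begin{gather}\label{taylor}
\abs{\Pi(z)}\le B\,\max\bigl\{1,\,\norm{z}/(10\sqrt{p})\bigr\}^n\quad\text{for all }z\in\mathbb{C}^p.
\end{gather}

{\em Step 2. The backward heat flow.} Let $F_m(u,y)$ be the $m$-th cumulant of $\Pi(y+\mathrm{i}\sqrt{u}\,G)$, divided by $m!$. It is a polynomial in $(u,y)$ with real coefficients. Moreover, $F_1(0,\cdot)=\Pi$ and $F_m(0,\cdot)=0$ for $m\ge 2$. Every moment of $\Pi(y+\mathrm{i}\sqrt{u}\,G)$ is annihilated by $\partial_u+\frac12\Delta$. Taking the logarithm of the formal moment generating series gives
\begin{gather}\label{rec}
\partial_uF_m+\frac12\,\Delta F_m+\frac12\sum_{l=1}^{m-1}\nabla F_l\cdot\nabla F_{m-l}=0.
\end{gather}
We claim that, if $t\le 1/4$ is a small enough absolute constant,
\begin{gather}\label{geo}
\abs{F_m(u,y)}\le 4B\,2^{-m}\qquad\text{for }m\le n,\ u\in[0,t],\ y\in\mathbb{C}^p,\ \norm{y}\le 7\sqrt{p}.
\end{gather}

Apply \eqref{tree} and let $z_j=y+\mathrm{i}\sqrt{u}\,G^j$. By \eqref{taylor}, on the ball of radius $\sqrt{p}$ around $z_j$,
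$$\abs{\Pi}\le B\gamma_j^n\quad\text{where}\quad\gamma_j=\exp\bigl\{(\norm{G^j}-4\sqrt{p})_+/(20\sqrt{p})\bigr\}.$$
By Cauchy's estimates, the derivative of order $h\ge 1$ of $\Pi$ at $z_j$, as a multilinear form on $\mathbb{C}^p$, has norm at most
$$B\gamma_j^n\,(h/\sqrt{p})^h\le B\gamma_j^n\,h!\,(e/\sqrt{p})^h.$$
The contraction of multilinear forms along a tree is bounded by the product of their norms, as one sees by removing the leaves one at a time. This is why no further power of $p$ appears. Each edge also contributes a factor $-u$.

Next, Gaussian concentration gives $P\{\sqrt{p}\,(\norm{G}-4\sqrt{p})>v\}\le e^{-3v}$ for $v\ge 0$. Since $mn\le p$, H\"older's inequality yields $E\prod_j\gamma_j^n\le E(\gamma_1^p)\le 2$. Finally, the degrees $h_1,\ldots,h_m$ of a tree add up to $2m-2$, and there are $(m-2)!/\prod_j(h_j-1)!$ trees with given degrees. Hence,
$$\sum_{\mathcal{T}}\prod_jh_j!=(m-2)!\,\binom{3m-3}{m-2}\le m!\,8^{m-1}.$$
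Altogether, $\abs{F_m}\le 2B\,(8e^2Bu/p)^{m-1}$, and this is also true for $m=1$. As $B/p=300$, inequality \eqref{geo} follows.

Let $F=\sum_{m\le n}F_m$. For $u\le t$ and real $y$ with $\norm{y}\le 6\sqrt{p}$, one has $\abs{F}\le 4B$ and, by Cauchy's estimates, $\norm{\nabla F_m}\le 4B\,2^{-m}/\sqrt{p}$. By \eqref{rec},
$$\Psi:=\partial_uF+\frac12\,\Delta F+\frac12\,\norm{\nabla F}^2=\frac12\sum_{l,m\le n,\ l+m>n}\nabla F_l\cdot\nabla F_m.$$
Therefore, on that region, $t\sup\abs{\Psi}+\sup\abs{H-\Pi}\le\eta$, where $\eta=Cp^22^{-n}$.

{\em Step 3. The mixing measure.} Let $W$ be a standard Brownian motion in $\mathbb{R}^p$ and
$$f(x)=E\bigl\{e^{F(t,\,x+W_t)}\,1_{\{\norm{x+W_t}\le 4\sqrt{p}\}}\bigr\}.$$
This is the density of the convolution of a finite positive measure with $\cN_p(0,tI)$. We compare it with $e^H$.

Suppose first $\norm{x}\le 5\sqrt{p}$. Let $\tau$ be the first time at which $\norm{W}=\sqrt{p}$. By It\^o's formula,
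$$\exp\Bigl\{F(u,x+W_u)-\int_0^u\Psi(v,x+W_v)\,dv\Bigr\},$$
stopped at $\tau\wedge t$, is a bounded martingale starting from $e^{\Pi(x)}$. Letting $f_0(x)=E\{e^{F(t,x+W_t)}1_{\{\tau>t\}}\}$, it follows that
$$e^{-\eta}f_0(x)\le e^{H(x)}\le e^\eta\bigl\{f_0(x)+e^{4B}P(\tau\le t)\bigr\}.$$
By L\'evy's inequality, $P(\tau\le t)\le 2e^{-p/(8t)}$. Since $H(x)\ge-75p/2$, a small absolute $t$ makes $e^{4B}P(\tau\le t)\le e^{-p}e^{H(x)}$. Moreover, $f(x)\le f_0(x)+e^{4B}P(\tau\le t)$, while $f(x)\ge f_0(x)$ if $\norm{x}\le 3\sqrt{p}$. Hence,
$$f\le(e^\eta+e^{-p})\,e^H\ \text{ on }\{\norm{x}\le 5\sqrt{p}\},\qquad f\ge(e^{-\eta}-e^{-p})\,e^H\ \text{ on }\{\norm{x}\le 3\sqrt{p}\}.$$

Suppose now $\norm{x}>5\sqrt{p}$. Then, $\norm{x+W_t}\le 4\sqrt{p}$ forces the component of $W_t$ along $x$ to be below $-\norm{x}/5$. For small $t$, this gives
$$f(x)\le\exp\bigl\{4B-\norm{x}^2/(50t)\bigr\}\le\exp\bigl\{-\tfrac32\norm{x}^2\bigr\}\le e^{H(x)}.$$

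Thus, $f/(e^\eta+e^{-p})$ is everywhere below $e^H$ and accounts for a proportion at least $1-C(\eta+e^{-p})\ge 1-Ce^{-c\sqrt{p}}$ of its mass. This is the required decomposition. The last assertion follows by taking $\sigma^2=t$ on the first component and $\sigma=0$ on the second.
\end{proof}

\end{document}
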